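# A Probabilistic Upper Bound on All Entropies at Once

Claude

*Autonomous unpublished manuscript*

*Abstract*— From a sample of an arbitrary distribution on a $d$-dimensional cube, a single density is constructed whose entropies bound those of the unknown distribution with prescribed probability. The guarantee covers Shannon entropy, every Rényi entropy, and every other concave integral functional simultaneously. It requires neither smoothness nor a density. Over Sobolev classes, the amount by which each entropy is overestimated is controlled by one explicit formula. A matching lower bound shows that no density with the same guarantee does better, even one tailored to the functional and to the smoothness. The construction is told neither.

## I. INTRODUCTION

Differential entropy is one of many measures of how widely a distribution is spread. Let $P$ be a distribution on $[0,1)^d$, let $\mu$ be Lebesgue measure, and let $f$ be the density of the absolutely continuous part of $P$. For a continuous convex function $\varphi$ on $[0,\infty)$, put

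$$\Phi(P)=\int\varphi(f)\,d\mu+\varphi'(\infty)\Big(1-\int f\,d\mu\Big), \tag{1}$$

with $\infty\cdot0=0$. The choice $\varphi(u)=u\log u$ gives minus the differential entropy. The choice $u^\gamma/(\gamma-1)$ gives a decreasing function of the Rényi entropy of order $\gamma$, and $|u-1|$ gives the $L^1$ distance to uniformity. We call $Q$ *flatter* than $P$ if $\Phi(Q)\le\Phi(P)$ for every $\varphi$. This is the classical order of majorization.

Donoho [7] showed that functionals of this kind admit one-sided, though generally not two-sided, distribution-free confidence statements. For $d=1$, DeStefano and Learned-Miller [6] bounded the entropy by pulling a string tight through a confidence band for the distribution function. A taut string minimizes all convex functionals of its slope together (see [12]). Their method therefore yields one distribution that is probably flatter than the truth.

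This raises the question of how tight such a bound can be. One would also like to know whether a single choice can be best for every entropy, and what replaces the string when $d>1$. In this paper we construct, in every dimension, a density that is probably flatter than the truth and attains the optimal rate for each functional separately, logarithms included. We know of no earlier optimal rates for this problem, even for $d=1$.

The closest earlier results concern point estimation. Han, Jiao, Weissman and Wu [11] found the minimax rate for differential entropy over Lipschitz balls of smoothness $s\le2$. Butucea, Mougeot and Tribouley [4] improved on plug-in estimates of the excess mass by a logarithmic factor. On finite alphabets, one estimate can be optimal for several functionals [1], [10]. These results do not give bounds valid for all distributions on the cube.

We borrow several tools. Polynomial approximation and moment matching come from [14], [5], [18], and matching under a moment constraint from [9], [11]. Variational bounds are used as in [17], [16], and our pilot estimate is a variant of the rule in [8]. The main new step is to insert into the variational bound a polynomial in the *unknown* smoothed density, and to estimate the result in a way that remains valid for every $P$.

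## II. THE BOUND

For $t\ge0$, define

$$D_P(t)=\int(t-f)_+\,d\mu=\sup_{0\le w\le1}\Big(t\int w\,d\mu-\int w\,dP\Big). \tag{2}$$

This function is convex, nondecreasing and 1-Lipschitz, and $(t-1)_+\le D_P(t)\le t$. Regard $\varphi''$ as a measure on $(0,\infty)$. Taylor's formula at 1 gives the standard identity (cf. [15])

$$\Phi(P)=\varphi(1)+\int\big[D_P(t)-(t-1)_+\big]\,\varphi''(dt). \tag{3}$$

Hence $Q$ is flatter than $P$ exactly when $D_Q\le D_P$.

Fix $\alpha\in(0,1/2)$. From $n$ independent samples we will construct a randomized density $\hat f$, using only $d$ and $\alpha$.

*Theorem 1:* For every $n$ and every distribution $P$, the density $\hat f$ is flatter than $P$ with probability at least $1-\alpha$.

To measure tightness, identify the cube with the torus. Fix $s,R>0$ and $0\le\beta<1<M$, with $\beta>0$ if $s>2$. Let $\mathcal F$ be the set of densities with $\beta\le f\le M$ whose Fourier coefficients satisfy $\|f\|_s^2=\sum_\xi|\xi|^{2s}|f_\xi|^2\le R^2$. The *excess* of a procedure $\tilde f$ is

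$$\mathcal R(\tilde f,\varphi)=\sup_{f\in\mathcal F}E\big(\Phi(f)-\Phi(\tilde f)\big)_+ .$$

Put

$$N=n\log n,\qquad \delta(t)=(t/N)^{s/(2s+d)},\qquad \tau=N^{-s/(s+d)}.$$

Here $\delta(t)$ is the resolution at density level $t$. Note that $\delta(\tau)=\tau$ and $\delta(t)\le t$ for $t\ge\tau$. Define

$$\Omega_n(\varphi;a,b)=\sup_{\max(a,\tau)\le t\le b}\big[\varphi(t-\delta(t))-2\varphi(t)+\varphi(t+\delta(t))\big]. \tag{4}$$

Finally, let $q(p)=\sqrt p\,\log(e^2/p)$ on $[0,1]$ and $q(p)=2$ for $p>1$. This function is concave and nondecreasing.

*Theorem 2:* For each class $\mathcal F$ there are $C$ and $n_1$ such that, for all $n\ge n_1$ and all $\varphi$,

$$\mathcal R(\hat f,\varphi)\le C\,\Omega_n(\varphi;\beta,M)+\frac C{\sqrt n}\int_{[\max(\beta,\tau),M]}q(t)\,\varphi''(dt).$$

*Theorem 3:* Fix $\beta<\beta'<1<M'<M$, except that $\beta'=0$ if $\beta=0$, and let $R$ be sufficiently large. There are $c>0$ and $n_1$ with the following property. Suppose $n\ge n_1$ and that, for every $f\in\mathcal F$, the possibly randomized procedure $\tilde f$ is flatter than $f$ with probability at least $1-\alpha$. Then, for all $\varphi$,

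$$\mathcal R(\tilde f,\varphi)\ge c\,\Omega_n(\varphi;\beta',M').$$

If $\varphi$ is not affine on $(\beta',M')$, then also $\mathcal R(\tilde f,\varphi)\ge c_\varphi/\sqrt n$ for some $c_\varphi>0$.

The two theorems match whenever the integral in Theorem 2 is bounded or its term is negligible, and the order of (4) is unaffected by trimming the range. In particular, the optimal excess has the following orders, all attained by the same $\hat f$.

| $\varphi(u)$ | $\beta=0$, $s\le2$ | $\beta>0$, any $s$ |
|---|---|---|
| $u\log u$ | $N^{-\frac s{s+d}}+n^{-1/2}$ | $N^{-\frac{2s}{2s+d}}+n^{-1/2}$ |
| $u^\gamma/(\gamma-1)$, $0<\gamma\ne1$ | $N^{-\frac{\gamma s}{s+d}}+N^{-\frac{2s}{2s+d}}+n^{-1/2}$ | $N^{-\frac{2s}{2s+d}}+n^{-1/2}$ |
| $\lvert u-1\rvert$ | $N^{-\frac s{2s+d}}$ | $N^{-\frac s{2s+d}}$ |

Indeed, in the first two rows the bracket in (4) has order $\delta(t)^2t^{\gamma-2}$, with $\gamma=1$ in the first. The integral in Theorem 2 is bounded unless $\beta=0$ and $\gamma\le1/2$, in which case its term is $o(\tau^\gamma)$.

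The first entry has the same order as the minimax *estimation* rate of [11]. For $\beta>0$, the root-$n$ rate for Shannon entropy is attainable exactly when $s\ge d/2$, whereas the threshold for point estimation is $d/4$ [2], [13].

For comparison, apply the method of [6] to $1+a\sin2\pi jx$, where $a$ is a small multiple of $j^{-s}$ and $j$ is of order $n^{1/(2s+2)}$. With probability bounded away from zero, the band contains the uniform distribution and the string is straight. The excess is then of order $n^{-s/(s+1)}$ for entropy and $n^{-s/(2s+2)}$ for $L^1$ distance.

### A. Pegs

A *peg* is a lower confidence bound for a value of $D_P$. We use two kinds, both built on a pilot estimate.

Let $L=\lceil\log n\rceil$. Let $P'$ and $P''$ be the empirical distributions of two disjoint subsamples of size $n'=\lfloor n/3\rfloor$. From the remaining data take $L+1$ batches whose sizes are independent Poisson variables of mean $\nu=n/(6L+6)$. Let $P_0,\dots,P_L$ be their counting measures divided by $\nu$.

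If the data run out, which has probability $e^{-\Omega(n)}$, we output the uniform density. We do the same if $n$ is below a constant $n_0(d,\alpha)$. The uniform density is flatter than every $P$. In the analysis we extend the sample indefinitely, so that the batches are independent Poisson processes.

*The pilot.* Suppose a class of sets picks out at most $K$ subsets of any $2n'$ points. The Vapnik–Chervonenkis relative deviation inequalities [3, Thm. 5.1] imply that, with probability at least $1-2\epsilon$, every set $C$ in the class satisfies $|\sqrt{P(C)}-\sqrt{P'(C)}|\le2\sqrt{\log(4K/\epsilon)/n'}$. For cubes on the torus, $K\le(2n+1)^{2d}$. Thus, with $\rho=C_d\sqrt{L/n}$ and $C_d\ge4$ large enough, the event

$$\mathcal B:\qquad\big|\sqrt{P(C)}-\sqrt{P'(C)}\big|\le\rho\quad\text{for all cubes }C \tag{5}$$

has probability at least $1-n^{-2}$. Also $\rho^2\nu\ge1$.

For each integer $1\le J\le L$, choose $c_1,\dots,c_J$ with $\sum c_j=1$ and $\sum c_jj^{2i}=0$ for $1\le i<J$. Let $h$ range over the powers of 2 in $[n^{-1/d},1/L]$. Writing $C_j(x)$ for the cube of side $jh$ centered at $x$, set

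$$v_h(x)=\sum_{j=1}^Jc_j\,\frac{P(C_j(x))}{(jh)^d}. \tag{6}$$

Letting each $P(C_j(x))$ range over the nonnegative values allowed by (5) gives an interval $I_h(x)$. On $\mathcal B$ it contains $v_h(x)$, and its length satisfies

$$\sum_j\frac{|c_j|\,\rho\sqrt{P(C_j(x))}}{(jh)^d}\le|I_h(x)|\le\sum_j\frac{4|c_j|\,\rho\big(\sqrt{P(C_j(x))}+2\rho\big)}{(jh)^d}. \tag{7}$$

To define the pilot $g(x)=g_J(x)$, start from the value 1. Go through the bandwidths in decreasing order, each time moving to the nearest point of $I_h(x)$. On $\mathcal B$, each move is toward $v_h(x)$ and does not pass it. Hence, for every $h$,

$$|g(x)-f(x)|\le|I_h(x)|+\max_{h'\le h}|v_{h'}(x)-f(x)|. \tag{8}$$

*Coarse pegs.* As in [6, Sec. IV], we use a band that narrows in the tail. The uniform empirical distribution function $G_{n'}$ satisfies

$$E\sup_{0<p\le1}\frac{n'(G_{n'}(p)-p)^2}{q(p)^2}\le C$$

for an absolute constant $C$. To see this, apply Doob's inequality to the martingale $(G_{n'}(p)-p)/(1-p)$. The range $2^{-j-1}\le p\le2^{-j}$ contributes $O(j^{-2})$ for $j\ge1$, and $p\ge1/2$ is handled by symmetry.

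Given $P'$, the sets $A=\{g_J<y\}$ with $y$ rational are nested. Put $\epsilon_J=C_0J/\sqrt{\alpha n}$ and

$$\bar p(A)=\max\{p\in[0,1]:p-\epsilon_Jq(p)\le P''(A)\}.$$

Take $C_0$ to be a large absolute constant. By the quantile transform, Markov's inequality and a sum over $J$,

$$\Pr\{P(A)\le\bar p(A)\text{ for all }J,y\}\ge1-\alpha/2. \tag{9}$$

The coarse pegs at $u\ge0$ are the numbers $u\mu(A)-\bar p(A)$.

*Fine pegs.* The best $w$ in (2) is $1\{f<t\}$. Where the pilot cannot decide whether $f<t$, we use a polynomial in $v_h$.

*Lemma 1:* Let $t\in T=[a,a+l]$ and $m\ge1$, and put $\delta_0=\sqrt{l(t-a)}/m+l/m^2$. There is a polynomial $W_0$ of degree at most $m$ such that, on $T$,

$$0\le W_0\le1,\qquad|W_0(v)-1\{v<t\}|\le C(1+|v-t|/\delta_0)^{-3},$$

where $C$ is absolute.

*Proof:* Write $v=a+l\sin^2(\theta/2)$, and let $\theta_t\in[0,\pi]$ correspond to $t$. Convolve $1\{|\theta|<\theta_t\}$ with the probability kernel proportional to $(\sin(m'\theta/2)/\sin(\theta/2))^8$, where $m'=\lfloor m/4\rfloor+1$. The result is an even trigonometric polynomial of degree at most $m$, and so a polynomial in $v$.

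For $\theta\in[0,\pi]$ and $x=|\theta-\theta_t|$, the error is at most the kernel's mass outside $(-x,x)$, which is $O((1+mx)^{-7})$. Also $|v-t|\le\sqrt{l(t-a)}\,x+lx^2/4$, so $1+|v-t|/\delta_0\le(1+mx)^2$. ∎

Fix $J$, $h$, a level $t\in\{1/n,2/n,\dots,n\}$, and a power of two $r\in[1/n,n]$. Let $T=[t-3r,t+3r]$, intersected with $[0,\infty)$ if $J=1$. Define

$$A_\pm=\{g<t\pm r\},\qquad S=\{x\in A_+\setminus A_-:I_h(x)\subset T\},$$

and the parameters

$$k=h^{-d},\quad m=\Big\lceil\frac{\log k}{100}\Big\rceil,\quad\eta=\frac{k^{-1/50}}2,\quad\kappa=32\cdot49^m,\quad b=rk^{-3/4},\quad\lambda=\frac{\eta^2}{4\kappa b}.$$

Note that $m\le L$ and $\kappa=O(k^{0.04})$.

Let $W=\eta+(1-2\eta)W_0$, with $W_0$ from Lemma 1. Write $W(v)=\sum_{j=0}^mw_jz(v)^j$, where $z$ maps $T$ affinely onto $[-1,1]$. Let $\hat v_i$ be (6) with $P_i$ in place of $P$. Then

$$\hat W(x)=\sum_{j=0}^mw_j\prod_{i=1}^jz(\hat v_i(x))$$

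is an unbiased estimate of $W(v_h(x))$. For each of the $k$ dyadic cells $Q$ of side $h$, put

$$Z_Q(u)=\int_{S\cap Q}\hat W\,d(u\mu-P_0),\qquad\sigma_Q^2=\frac{(t+3r)\,\mu(S\cap Q)}\nu+\frac1{\nu^2}.$$

Let $\sigma^2=\sum_Q\sigma_Q^2$ and $\chi=(2J+3)^d$. At each nonnegative multiple $u$ of $1/n$ with $|u-t|\le3r$, we place the fine peg

$$u\mu(A_-)-\bar p(A_-)+\sum_Q\min(Z_Q(u),b)-\lambda\kappa\sigma^2-8\chi L/\lambda. \tag{10}$$

This is done for all choices of $J,h,t,r$.

## III. THE STRING-TIGHTENING ALGORITHM

The pegs need not trace a convex function, so we pull a string tight beneath them. For $u\ge0$, take the supremum of $(u-1)_+$, the coarse pegs at $u$, and the fine pegs at $\lfloor nu\rfloor/n$. Let $B(u)$ be the smaller of this supremum and $u$, and set

$$F(a)=\sup_{u\ge0}\,(au-B(u)),\qquad0\le a\le1.$$

Then $F$ is convex and nondecreasing, with $F(0)=0$ and $F(a)\le a$. Let $\hat F$ be piecewise linear with knots $(j/n,F(j/n))$ for $0\le j<n$, and $(1,1)$. It is a convex distribution function. The output is the piecewise constant density $\hat f(x)=\hat F'(x_1)$.

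*Lemma 2:* If $B\le D_P$, then $\hat f$ is flatter than $P$. If $\ell$ is an affine function with slope in $[0,1]$ and $\ell\le B$, then $D_{\hat f}(t)\ge\ell(t)-t/n$.

*Proof:* By convexity, $D_{\hat f}(t)$ is the maximum of $at-\hat F(a)$ over the knots. Each of these numbers is at most $B(t)$, which proves the first claim. If $\ell(u)=au-y$, then $F(a)\le y$. Using the largest knot $j/n\le a$ with $j<n$ proves the second. ∎

*Lemma 3:* Condition on $P'$, and suppose $\mathcal B$ holds. For real $u$ with $|u-t|\le3r$, let $G_Q=\int_{S\cap Q}(u-f)_+d\mu$ and $V_Q=|u\mu-P|(S\cap Q)$. Then

$$EZ_Q(u)\le G_Q-\eta V_Q,\qquad EZ_Q(u)^2\le\kappa(V_Q^2+\sigma_Q^2).$$

Moreover, the cells can be split into $\chi$ classes, within each of which the $Z_Q(u)$ are independent.

*Proof:* On $S$ we have $v_h\in T$, so $\eta\le W(v_h)\le1-\eta$. Hence $EZ_Q\le(1-\eta)G_Q-\eta(V_Q-G_Q)$, which is the first inequality.

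For $x\in S$, (7) and $\rho^2\nu\ge1$ show that $\hat v_i(x)$ has standard deviation at most $|I_h(x)|\le|T|$. Thus $Ez(\hat v_i(x))^2\le5$. By Bernstein's growth inequality, a polynomial of degree $m$ bounded by 1 on $[-1,1]$ is bounded by $(3+\sqrt{10})^m<7^m$ on the complex circle $|z|=3$. So $|w_j|\le7^m3^{-j}$, and Minkowski's inequality gives $E\hat W(x)^2\le16\cdot49^m$.

Since $P_0$ is independent of $\hat W$,

$$EZ_Q^2\le16\cdot49^m\big(V_Q^2+P(S\cap Q)/\nu\big).$$

Now use $P(S\cap Q)\le|u|\mu(S\cap Q)+V_Q$ and $V_Q/\nu\le V_Q^2+\nu^{-2}$.

Finally, $Z_Q$ depends only on batch points within sup-distance $Jh/2$ of $Q$. Each such neighborhood meets fewer than $\chi$ others, so greedy coloring gives the classes. ∎

The numbers $V_Q$ are unknown, and they can be large because $f$ may oscillate on scales too fine to observe. The margin $\eta$ and the truncation at $b$ remove them from the problem.

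*Lemma 4:* If $G,V\ge0$, $EZ\le G-\eta V$ and $EZ^2\le\kappa(V^2+\sigma_Q^2)$, then

$$\log E\,e^{\lambda\min(Z,b)}\le\lambda G+\lambda^2\kappa\sigma_Q^2.$$

*Proof:* Put $V_0=2b/\eta$, so that $\lambda\kappa V_0=\eta/2$. Since $\lambda b\le1$, we have $e^{\lambda\min(Z,b)}\le1+\lambda Z+\lambda^2Z^2$. If $V\le V_0$, the claim follows because $\lambda^2\kappa V^2\le\lambda\eta V$.

If $V>V_0$, put $\theta=V_0/V$. Then $\min(Z,b)\le b+\min(\theta Z,0)$. Using $e^{\min(x,0)}\le1+x+x^2$, the logarithm is at most

$$\lambda b+\lambda G-\lambda\eta V_0+\lambda^2\kappa V_0^2+\lambda^2\kappa\sigma_Q^2=\lambda G+\lambda^2\kappa\sigma_Q^2.\qquad∎$$

*Proof of Theorem 1:* Work on $\mathcal B$ and on the event in (9). The coarse pegs lie below $D_P$ by (2). Apply Lemmas 3 and 4 and Markov's inequality within each class of cells. Except with probability $n^{-8}$ per nonempty class, (10) is at most

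$$u\mu(A_-)-P(A_-)+\int_S(u-f)_+\,d\mu\le D_P(u),$$

because $A_-$ and $S$ are disjoint.

There are $O(n^4L^3)$ fine pegs, each with at most $n$ nonempty classes. Since $D_P$ is nondecreasing, $B\le D_P$ except with probability $\alpha/2+O(n^{-2})$. This is at most $\alpha$ for $n\ge n_0$, and Lemma 2 completes the proof. ∎

### A. Performance

From now on $n$ is large. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\alpha$, $d$ and the parameters of the class, but not on $n,f,t$ or $\varphi$. The constant $c>0$ may change from line to line.

Let $f\in\mathcal F$. Take $J=1$ if $s\le2$, and otherwise fix $J>s/2$.

*Lemma 5:* The function $\Gamma=1+\sup_hh^{-s}|v_h-f|$ satisfies $\int\Gamma^2d\mu\lesssim1$.

*Proof:* The Fourier coefficients of $f-v_h$ are $(1-K(h\xi))f_\xi$, where $K$ is the Fourier transform of the kernel in (6) at $h=1$. By the choice of the $c_j$, we have $|1-K(\zeta)|\lesssim\min(1,|\zeta|^{2J})$. If $s<2J$, Parseval's identity gives $\sum_hh^{-2s}\|f-v_h\|_2^2\lesssim\|f\|_s^2$.

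If $s=2$ and $J=1$, write $1-K(\zeta)=|\zeta|^2\big(\pi^2K(\zeta)/6+e(\zeta)\big)$, where $|e(\zeta)|\lesssim\min(|\zeta|^2,|\zeta|^{-1})$. The part involving $e$ is handled by the same sum of squares. After division by $h^2$, the other part is a constant times a box average of the Laplacian of $f$. The Hardy–Littlewood maximal theorem bounds its supremum in $L^2$. ∎

Write $\operatorname{gap}(t)=D_f(t)-D_{\hat f}(t)$ and $\Psi(a,y)=a(1+|y|/a)^{-2}$.

*Lemma 6:* Let $t\in[\max(\beta,\tau),M+1]$ be a multiple of $1/n$, and put $\delta=\delta(t)$ and $\mathcal E=\int\Psi(\delta\Gamma,f-t)\,d\mu$. Then

$$E\operatorname{gap}(t)_+\lesssim\mathcal E+\frac{q(t)}{\sqrt n}+n^{-c}\Big(\frac{\delta^2}t+E\int\Gamma^2\,\Psi(L^2\delta,g-t)\,d\mu\Big). \tag{11}$$

*Proof:* Failure of $\mathcal B$ or exhaustion of the data contributes $O(n^{-2})$. We therefore condition on $P'$ and assume $\mathcal B$. We will find a line that is close to $D_f$ at $t$ and lies almost below $B$.

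*Parameters.* Choose $h$ with $h^s\le\delta<(2h)^s$. Then $n^c\le k\le n$, $m\asymp L$ and $k/N\asymp\delta^2/t$. Choose $r$ within a factor of two of $C_1(\sqrt{tkL/n}+kL/n)$, for a large constant $C_1$. Then

$$r\asymp L\delta+L^2\delta^2/t\lesssim L^2\delta,\qquad r\min(t,r)\lesssim L^2\delta^2.$$

If $J>1$, then $t\ge\beta>0$ and so $r\lesssim L\delta$. Hence Lemma 1 applies with $\delta_0\lesssim\delta$ for either choice of $J$. Note also that $r1_S\lesssim\Psi(L^2\delta,g-t)$.

The box averages in (6) equal $v_h$ if $J=1$, and are at most $M\lesssim t$ otherwise. For $C_1$ large, (7) and the arithmetic–geometric mean inequality therefore give $|I_h|\le(r+|v_h-t|)/8$.

*The line.* Put $\Delta=|f-t|$, and call $x$ *rough* if $\Delta(x)\le9\delta\Gamma(x)$. The integral $\mathcal E_0$ of $\Delta$ over the rough points satisfies $\mathcal E_0\lesssim\mathcal E$. At any other point, $|v_h-f|\le\Delta/9$, and (8) gives $|g-f|\le r/8+\Delta/4$. So at a point that is not rough:

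- if $x\in A_-$ then $f<t$, and if $x\notin A_+$ then $f>t$;
- if $x\in A_+\setminus A_-$ then $\Delta\le3r/2$, so $|v_h-t|+|I_h|\le2r$ and $x\in S$.

Let $w=1_{A_-}+W(v_h)1_S$ and $\ell(u)=\int w\,(u-f)\,d\mu$. These facts and Lemma 1 give

$$D_f(t)-\ell(t)=\int\Delta\,\big|w-1\{f<t\}\big|\,d\mu\lesssim\mathcal E+\eta r\mu(S). \tag{12}$$

They also give

$$u\mu(A_+)-P(A_+)\ge\ell(u)-\mathcal E_0\quad\text{for }u\ge t+2r,$$
$$u\mu(A_-)-P(A_-)\ge\ell(u)-\mathcal E_0\quad\text{for }u\le t-2r.$$

In these two ranges we use coarse pegs, and between them we use fine pegs. The function

$$Y(u)=\sum_Q\big[EZ_Q(u)-\min(Z_Q(u),b)\big]$$

is convex, so its maximum over $[t-3r,t+3r]$ is at an endpoint. Since also $\ell(u)\le u$, we obtain $B\ge\ell-X$ on $[0,\infty)$, where

$$X=\mathcal E_0+\frac1n+\sum_\pm\big(\bar p(A_\pm)-P(A_\pm)\big)_++\sum_\pm|Y(t\pm3r)|+\lambda\kappa\sigma^2+\frac{8\chi L}\lambda.$$

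By (12) and Lemma 2, it remains to bound $EX$ by the right side of (11).

*The coarse error.* Let $a=\epsilon_Jq(t)/t$. Since $t\ge\tau$, we have $a\le n^{-c}$. Concavity gives $\epsilon_Jq(p)\le a(t+p)$ for all $p$. Hence, for $A=A_\pm$,

$$E(\bar p(A)-P(A))_+\le2E|P''(A)-P(A)|+2a(t+P(A))\lesssim a(t+P(A)).$$

Now $P(A)\le t+2r+\mathcal E_0$ and $r\lesssim t+L^2\delta^2/t$. This error is therefore $\lesssim q(t)/\sqrt n+n^{-c}\delta^2/t+\mathcal E$.

*The fine error.* Let $u=t\pm3r$ and $\Sigma=\sum_QEZ_Q(u)^2$. By Lemma 3, the variance of $\sum_QZ_Q(u)$ is at most $\chi\Sigma$. Also $(Z-b)_+\le Z^2/b$. Thus

$$E|Y(u)|\le\sqrt{\chi\Sigma}+\Sigma/b\lesssim b+\Sigma/b.$$

On $S$ we have $|u-f|\le6r+\delta\Gamma\lesssim r\Gamma$, so $\sum_QV_Q^2\lesssim(r^2/k)\int_S\Gamma^2d\mu$ by Cauchy–Schwarz. The choice of $r$ gives $\sigma^2\lesssim(r^2/k)\mu(S)+rL/n$. Since $\lambda\kappa\le1/b$,

$$\Sigma/b+\lambda\kappa\sigma^2\lesssim\kappa k^{-1/4}\Big(r\int_S\Gamma^2d\mu+\frac{kL}n\Big).$$

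Here $\kappa k^{-1/4}\le n^{-c}$ and $kL/n\asymp L^2\delta^2/t$, as required. The remaining terms satisfy

$$b+L/\lambda\lesssim Lrk^{-0.67}\lesssim\sqrt{t/n}+n^{-c}\delta^2/t,$$

and $1/n\le\sqrt{t/n}\lesssim q(t)/\sqrt n$. ∎

*Proof of Theorem 2:* Let $\Omega=\Omega_n(\varphi;\beta,M)$ and $t_0=\max(\beta,\tau)$. By (3), we must integrate $E\operatorname{gap}(t)_+$ against $\varphi''$. The bracket in (4) equals

$$\int(\delta(t)-|u-t|)_+\,\varphi''(du). \tag{13}$$

The gap is nonpositive for $t\le\beta$ and for $t\ge M$. If $\beta=0$, the levels below $\tau$ contribute at most $\int_{(0,\tau]}u\,\varphi''(du)\le\Omega$.

For $t\in[t_0,M]$, apply Lemma 6 at $t^*=\lceil nt\rceil/n$. The gap is 1-Lipschitz, so this costs $1/n$. That cost and the term in $q$ give the second term of the theorem.

Let $H(t)$ denote either $\delta(t)^2/t$ or $\Psi(a\delta(t),y-t)$, with $a\ge1$ and $y$ real. Then $H(t^*)\asymp H(t')$ whenever $t'\in[t_0,M]$ and $|t-t'|\le\delta(t')/2$. Average over these $t'$ with weight $dt'/\delta(t')$, whose total is bounded below. By (13), the interval of length $\delta(t')$ centered at $t'$ has $\varphi''$-measure at most $2\Omega/\delta(t')$. Fubini's theorem gives

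$$\int_{[t_0,M]}H(t^*)\,\varphi''(dt)\lesssim\Omega\int_{t_0}^M\frac{H(t)}{\delta(t)^2}\,dt.$$

For $H=\delta^2/t$, the right side is $\lesssim L\Omega$. For $H=\Psi(a\delta,y-t)$ it is $\lesssim a^2\Omega$, because

$$\int_0^\infty\Big(1+\frac{|y-t|}{a't^\theta}\Big)^{-2}\frac{dt}{a't^\theta}\lesssim1\qquad(a'>0,\ 0<\theta<1/2).$$

To check this, rescale so that $a'=1$. The range $t\le1$ contributes at most 2. Where $t>1$ and $|y-t|\ge t/2$, the integrand is at most $4t^{\theta-2}$. On the remaining range $t\asymp y$, and the integral is again bounded.

Integrating over $x$ and using Lemma 5, the term $\mathcal E$ contributes $\lesssim\Omega$. The last term of (11) contributes $\lesssim n^{-c}L^4\Omega\lesssim\Omega$. ∎

## IV. NO TIGHTER BOUND

A valid density must lie below every plausible $D_P$ at every level. By (3), a loss at one level cannot be recovered at another. It is therefore enough to hide a discrepancy at one level at a time.

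*Lemma 7:* For odd $m$ there are laws $\pi_0,\pi_1$ for a variable $Y\in[-4m,4m]$ with the following properties, the constants being absolute.

- Their moments agree up to order $2m$, and $EY^4\le C$ under both.
- $\pi_0(\{0\})\ge c$, while $|Y|\ge1$ under $\pi_1$.
- For some $y_0\in\{-1,0,1\}$, the two values of $E(y_0-Y)_+$ differ by at least $c/4$.

*Proof:* Let $x_j=\sin(\pi j/(8m))$ for $|j|\le4m$. By discrete orthogonality of cosines, the sum $\sum(-1)^jp(x_j)$, with its two end terms halved, vanishes for polynomials $p$ of degree below $8m$.

Give the point $y_j=4mx_j$ the weight $(T_m(x_j)/(mx_j))^6$, halved at the ends, where $T_m$ is the Chebyshev polynomial. The weight function is a polynomial of degree $6m-6$. The weight is 1 for $j=0$ and at most $(4/|j|)^6$ otherwise, and $|j|\le|y_j|\le\pi|j|/2$. Let $\pi_0$ and $\pi_1$ be the normalized restrictions to even and odd $j$. The first two properties follow.

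The second difference of $y\mapsto E(y-Y)_+$ over $-1,0,1$ is $E(1-|Y|)_+$. This is at least $c$ under $\pi_0$ and zero under $\pi_1$, which gives the third. ∎

*Lemma 8:* Under the hypotheses of Theorem 3, there are $c_0,c_1>0$ such that:

(a) if $\beta=0$, then $\mathcal R(\tilde f,\varphi)\gtrsim\int_{(0,c_0\tau]}u\,\varphi''(du)$;

(b) if $t\ge c_0\tau$ lies within $\delta(M)$ of $[\beta',M']$, then

$$\mathcal R(\tilde f,\varphi)\gtrsim\delta(t)\,\varphi''\big([t-c_1\delta(t),\,t+c_1\delta(t)]\big).$$

*Proof:* Take $m=4L+1$ in Lemma 7. Let $\varepsilon$ be a small constant, chosen first for (a) and then anew for (b). Define a random amplitude $A\ge0$ as follows.

- In (a), set $\delta=\tau$, $\theta=\varepsilon\sqrt\tau$, $t=\theta^2$ and $A=\theta^2Y^2$.
- In (b), set $\delta=\delta(t)$, $\theta=\varepsilon\delta/\sqrt t$ and $A=(\sqrt t+\theta(Y-y_0))^2$.

In both cases the first $m$ moments of $A$ agree under $\pi_0$ and $\pi_1$. Moreover $E(A-t)^2\lesssim\delta^2$ and $|A-t|\lesssim L^2\delta$. With $h=\delta^{1/s}$, we have $h^d\theta^2=\varepsilon^2/N$.

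*The two priors.* Fix a smooth $\psi_0$ with values in $[0,1]$ and small support, equal to 1 on a cube $Q_0$. Fix a smooth density $\psi_1\le2$ whose support is disjoint from that of $\psi_0$. Fix a smooth $\psi$ with values in $[0,1]$, supported inside the unit cube and equal to 1 on a subcube.

Pack $Q_0$ with $k\asymp h^{-d}$ cubes of side $h$ and corners $x_i$, so that $n^c\le k\le n$. For independent copies $A_i$ of $A$, put

$$f=1+(t-1)\psi_0+\zeta\psi_1+\sum_i(A_i-t)\,\psi\Big(\frac{x-x_i}h\Big). \tag{14}$$

The constant $\zeta$ makes $E\int f\,d\mu=1$. It is the same under both priors, and it is small if the support of $\psi_0$ is small.

The squared Sobolev norm of the sum in (14) is $\lesssim h^{d-2s}\sum(A_i-t)^2$. This follows from disjointness of supports for integer orders, and from Hölder's inequality in general. Let $Z=\int f\,d\mu$. For $R$ large, Chebyshev's inequality shows that, with probability $1-o(1)$, we have $Z=1+o(\delta)$ and $f/Z\in\mathcal F$.

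*Indistinguishability.* Observe a Poisson process of intensity $2nf$. With probability $1-o(1)$ it supplies $n$ independent samples from $f/Z$.

Let $A_*=(5m\theta)^2$ in (a) and $A_*=(\sqrt t+5m\theta)^2$ in (b). Then $A_*\ge t$ and $0\le A_*-A\le20m\theta\sqrt{A_*}$. In one small cube, let $\Lambda_A$ be the likelihood ratio of amplitude $A$ against amplitude $A_*$. Under the latter,

$$E\,\Lambda_A\Lambda_{A'}=e^{\omega(A_*-A)(A_*-A')},\qquad\omega=2nh^d\int\frac{\psi^2}{t+(A_*-t)\psi}\le\frac{2nh^d}{A_*}.$$

Expand the exponential and use the matching moments. For $\varepsilon$ small, the squared $L^2$ distance between the two mixture likelihood ratios is at most

$$\sum_{j>m}\frac{(800\,\varepsilon^2m^2/\log n)^j}{j!}\le e^{-m}\le n^{-4}.$$

The cubes are independent, so the two laws of the whole process are within total variation $kn^{-2}=o(1)$.

*Proof of (a).* Under $\pi_1$ we have $f\ge t$, so $D_{f/Z}(t/2)=0$ with probability $1-o(1)$. Hence $D_{\tilde f}(t/2)=0$ with probability at least $1-\alpha-o(1)$ under $\pi_1$, and therefore also under $\pi_0$.

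Under $\pi_0$, with probability $1-o(1)$, the function $f$ vanishes on a set of measure at least $c$, so $D_{f/Z}(u)\ge cu$ for all $u$. With probability at least $1-2\alpha-o(1)$, both events occur and $\tilde f$ is also flatter than $f/Z$. Now (3) gives (a), with $c_0=\varepsilon^2/2$. If $\beta>0$, simply take $c_0=1$.

*Proof of (b).* Since $\delta\lesssim t$,

$$E(t-A)_+=\varepsilon\delta\big(2E(y_0-Y)_++O(\varepsilon)\big).$$

For $\varepsilon$ small, its two values differ by at least $c\delta$. Also, $\int(t-f)_+d\mu$ equals a nonrandom term common to both priors plus $h^d(\int\psi)\sum_i(t-A_i)_+$. Dividing $f$ by $Z$ changes it by at most $|Z-1|$.

Thus there is a number $y$ such that, with probability $1-o(1)$, we have $D_{f/Z}(t)\le y$ under one prior and $D_{f/Z}(t)\ge y+c\delta$ under the other. Argue as in (a). Under the second prior, with probability at least $1-2\alpha-o(1)$, the function $D_{f/Z}-D_{\tilde f}$ is nonnegative everywhere and at least $c\delta$ at $t$. It is 1-Lipschitz, so (3) gives (b). ∎

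*Proof of Theorem 3:* Fix $t\in[\max(\beta',\tau),M']$ and consider (13). Its integrand is at most $u$, so Lemma 8(a) controls the part $u\le c_0\tau$, which is empty if $\beta>0$. On the rest of $[t-\delta(t),t+\delta(t)]$ we have $\delta(u)\asymp\delta(t)$. A bounded number of the intervals in Lemma 8(b) therefore cover it. This proves the first claim.

For the second, let $f_*$ be the density given by (14) without the sum. Choose its level $t\in(\beta',M')$ so that $\varphi$ is not affine on the range of $f_*$. Then $f_*$ is bounded away from zero and $\Phi(f_*)>\varphi(1)$. The density $f_z=(1-z)f_*+z$ lies in $\mathcal F$, and by convexity

$$\Phi(f_z)\le\Phi(f_*)-z\big(\Phi(f_*)-\varphi(1)\big).$$

If $z$ is a small multiple of $n^{-1/2}$, the laws of $n$ samples from $f_z$ and $f_*$ are within total variation $1/4$. So under $f_*$ we have $\Phi(\tilde f)\le\Phi(f_z)$ with probability at least $1/4$. ∎

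The priors in Lemma 8(b) also show that no point estimator of $D_f(t)$ has error $o(\delta(t))$ uniformly over $\mathcal F$. The last row of the table is thus optimal even among estimators that offer no confidence guarantee.

## V. CONCLUSION

One density, computed from a sample and the known support, bounds all entropies of an arbitrary distribution in any dimension. Its excess is governed by the second differences (4), and no density with the same guarantee has a smaller order of excess for any of the standard entropies.

The guarantee of Theorem 1 is unconditional, but the rates concern bounded, periodically smooth densities. We have not determined them for $s>2$ when the density may vanish. The constants were chosen for ease of proof and are too conservative for moderate samples. It would also be useful to replace the uniform reference by a second unknown distribution, since this would give bounds on all divergences at once.
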